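\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Memory For Minimax Distribution Estimation Under Wasserstein Distance Using Compressed Bayesian Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits of memory are needed to estimate a distribution on the $d$-dimensional unit cube at the minimax rate $n^{-1/(2v)}$ under the Wasserstein distance $W_v$, when $d<2v$ and the $n$ i.i.d.\ observations are seen once. The Bayesian histogram of Jacobs, Patel, Bhattacharya and Pati uses order $n^{d/(2v)}\log n$ bits. We construct a compressed histogram on the same bins. Its posterior mean and its posterior attain the minimax rate over all Borel probability measures, and it never uses more than $O(n^{d/(2v)})$ bits. Its expected memory falls to $O(n^{d/(2v+2s)})$ on Besov balls of smoothness $s$, and to $O(n^{t/(2v)})$ on classes of measures with $t$-dimensional support. The procedure runs in nearly linear time and needs no knowledge of $t$, or of $s$ beyond an upper bound. Matching lower bounds show that all three orders are optimal up to constants. For each class we also obtain the minimax risk under a given memory budget.
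\end{abstract}

\section{Introduction}

For $1\le v<\infty$, the Wasserstein distance between probability measures $\mu$ and $\nu$ on the unit cube is
\begin{equation}
W_v(\mu,\nu)=\Big(\inf_{\gamma}\int\|x-y\|^v\dd\gamma(x,y)\Big)^{1/v},
\end{equation}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Small displacements of mass are cheap in this distance, so a sample can be summarized with little loss. This matters when data arrive in a stream that is too long to store.

\citet{JPBP23} made this precise for the estimation of a distribution $P_0$ from i.i.d.\ observations $Y_1,\dots,Y_n$. Their main theorem shows that when $d<2v$, a Bayesian histogram with order $n^{d/(2v)}$ bins attains the minimax rate $n^{-1/(2v)}$, both over all Borel probability measures and over large Besov balls. Its bin counts occupy order $n^{d/(2v)}\log n$ bits, even when $P_0$ is uniform. They give no lower bound on memory.

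In this paper we find the optimal memory for each of these classes, and also for measures of low intrinsic dimension. A single one-pass procedure attains all the optimal orders in the table below, while keeping the rate $n^{-1/(2v)}$ for every $P_0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Class & Bound of \citet{JPBP23}, in bits & Optimal order\\
\hline
All Borel measures & $n^{d/(2v)}\log n$ & $n^{d/(2v)}$\\
Besov smoothness $s$ & $n^{d/(2v)}\log n$ & $n^{d/(2v+2s)}$\\
Support of dimension $t$ & $n^{d/(2v)}\log n$ & $n^{t/(2v)}$\\
\hline
\end{tabular}
\end{center}
For example, under $W_2$ in three dimensions, the memory for densities with two bounded derivatives drops from $n^{3/4}\log n$ to $n^{3/8}$.

The construction uses a surplus of data at fine scales. With $m$ observations, the sampling error at scale $2^{-k}$ contributes at most order $2^{-k(v-d/2)}m^{-1/2}$ to $W_v^v$. When $d<2v$, all but the first $O(\log\log n)$ scales can therefore be measured on a small fraction of the sample. Successive blocks of the stream then serve as repeated passes over nearly the same data. We use these passes to find where $P_0$ needs to be resolved, and to compress one part of the estimate before measuring the next.

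Section \ref{sec:prior} reviews earlier work and Section \ref{sec:notation} fixes notation. The procedure and the main theorems are in Section \ref{sec:main}. Section \ref{sec:app} gives applications, including streams of unknown length, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\subsection{Prior work}\label{sec:prior}

Rates for the empirical measure are given by \citet{FG15} and \citet{WB19}. Minimax lower bounds are due to \citet{SP18} for Borel measures and to \citet{NWB22} for smooth densities. \citet{J25} give minimax posterior contraction rates for Bayesian histograms. What we add about the posterior is that its rate survives compression. \citet{JP26} use grids whose size depends on a H\"older exponent to speed up the estimation of the number $W_2^2(P,Q)$. Their criterion is running time, and their target is a distance rather than a distribution.

Storage constraints have been studied under other losses. \citet{ZL18} treat adaptive estimation over Sobolev ellipsoids with a bound on the number of output bits, and \citet{TLR21} study coresets for density estimation. Both constrain the output rather than the memory used to compute it. \citet{QL22} study working memory in one-pass nonparametric regression, and \citet{WWD26} compare the two kinds of constraint for mean estimation. Under $W_1$, \citet{H24} use sketches to prune a dyadic hierarchy in bounded memory. They prune cells of small mass, for the purpose of private data release, and their memory bound carries logarithmic factors.

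Several of our ingredients are known. The basis is that of \citet{Al93}. Subdividing cubes until a local error is below a threshold goes back to \citet{BS67}. \citet{CDDD01} showed that coding such trees of wavelet coefficients attains entropy bounds without logarithmic loss, when the function is given. We measure local errors with the norm sketches of \citet{In06} and \citet{KNW10}. We restore positivity from the top of the tree down, much as in \citet{HVZ23}. Using fewer samples at finer scales is the principle of multilevel Monte Carlo \citep{Gi08}, and replacing passes by fresh samples appears in \citet{GM07}. Our contribution is a way to build the tree code from a single stream, at the minimax accuracy, with working memory of the same order as the code.

\section{Notation and definitions}\label{sec:notation}

We work on $\Omega=[0,1)^d$ with the maximum norm. Any other norm changes only constants. Unless stated otherwise, $d<2v$. The partition of $\Omega$ into half-open dyadic cubes of side $2^{-k}$ is $\cS_k$, and its members are the cubes of \emph{level} $k$. Each has $2^d$ children in $\cS_{k+1}$. For a function $g$ we write $g(S)=\int_S g$, and $a_+=\max(a,0)$.

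We fix an integer $r\ge1$, which will be the upper bound on smoothness. Positive constants $C,c$ depend only on $d,v,r$, on the constant in Assumption \ref{ass:prior} and, in statements about a class, on the parameters of that class.

A \emph{one-pass procedure} receives $Y_1,\dots,Y_n$ in order. It can read only the current observation, and it may toss coins. Its \emph{memory} is the largest number of bits it holds at any time, including counters, work space and stored random bits. Its output is a function of $n$ and the final contents of the memory. Expectations include the coin tosses.

We consider three classes $\cF$, each with an \emph{effective dimension} $\kappa$.
\begin{enumerate}
\item $\cP_d$ is the set of all Borel probability measures on $\Omega$. Here $\kappa=d$.
\item For $0<t\le d$ and $L\ge1$, $\cM_t(L)$ is the set of $P\in\cP_d$ that give positive mass to at most $L2^{kt}$ cubes of $\cS_k$, for every $k\geq0$. Here $\kappa=t$. Note that $\cP_d=\cM_d(1)$.
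\item For $s>0$ and $1\le p,q\le\infty$, $\cB^s_{p,q}(L)$ is the set of measures in $\cP_d$ with a density $f$ satisfying $\|f-1\|_{B^s_{p,q}}\le L$. Here $\kappa=dv/(v+s)$.
\end{enumerate}
We use the Besov norm
\[
\|f\|_{B^s_{p,q}}=\|f\|_{L^p}+\Big(\sum_{k\ge0}\big[2^{ks}\omega_{\bar s}(f,2^{-k})_p\big]^q\Big)^{1/q},\qquad \bar s=\lfloor s\rfloor+1,
\]
with a supremum when $q=\infty$. Here $\omega_{\bar s}(f,\cdot)_p$ is the $L^p$ modulus of smoothness of order $\bar s$ on $\Omega$. An equivalent norm changes only the radius $L$.

Let $V_k$ be the space of functions whose restriction to each cube of $\cS_k$ is a polynomial of degree less than $r$ in each variable. These functions are defined at every point, so they can be integrated against any finite measure. Fix an $L^2$ orthonormal basis $(\phi_i)$ of $V_0$, and an orthonormal basis $\psi_1,\dots,\psi_w$ of the orthogonal complement of $V_0$ in $V_1$. For a cube $Q=a+2^{-k}\Omega\in\cS_k$, put $\psi_{Q,i}(y)=\psi_i(2^k(y-a))$ on $Q$ and $\psi_{Q,i}=0$ elsewhere. Define $\phi_{Q,i}$ in the same way. All these functions are bounded by $C$ in absolute value.

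\begin{definition}[Tree complexity]
For a finite signed measure $\sigma$, a cube $Q\in\cS_k$ and $\lambda>0$, let
\[
e_\sigma(Q)=\sum_{k'\ge k}2^{-k'v}\sum_{\substack{R\in\cS_{k'}\\R\subseteq Q}}\sum_{i=1}^w\Big|\int\psi_{R,i}\dd\sigma\Big|,
\qquad
H_\sigma(\lambda)=\sum_{Q:\,e_\sigma(Q)>\lambda}\Big\lceil\log_2\frac{e_\sigma(Q)}{\lambda}\Big\rceil,
\]
where the last sum runs over cubes of all levels. For $P\in\cP_d$, let $M_n(P)$ be the least $M\in\{1,2,4,\dots\}$ such that $H_P(n^{-1/2}/M')\le M'$ for every power of two $M'\ge M$.
\end{definition}

Lemma \ref{lem:complexity} shows that $M_n(P)\le C_*n^{d/(2v)}$ for all $P\in\cP_d$, with $C_*=C_*(d,v,r)$.

\section{The compressed Bayes histogram}\label{sec:main}

\subsection{Setup}

Let $Y_1,\dots,Y_n$ be i.i.d.\ from $P_0\in\cP_d$. Put
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=n^{-1/2},\qquad \ell=\lceil\log_2n\rceil,\qquad m=\Big\lfloor\frac{n}{4\ell^5}\Big\rfloor,\qquad c_0=2^d+8w,\\
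J=\Big\lceil\frac{9\log_2\ell}{v-d/2}\Big\rceil,\qquad K=\Big\lceil\frac{\log_2n}{2v}\Big\rceil .
\end{gathered}
\end{equation}
The bins of \citet{JPBP23} are the cubes of $\cS_K$. Let $\bar M$ be the least power of two with $\bar M\ge C_*n^{d/(2v)}$. We take $n\ge n_0(d,v,r)$, with $n_0$ large enough for Lemma \ref{lem:event} and for
\[
1\le J<K\le\ell,\qquad 2^{Jd}\le\bar M\le n,\qquad 2^{Kd}\le n,\qquad m\ge n/(8\ell^5).
\]
For $n<n_0$ we use the ordinary Bayes histogram, and the upper bounds below hold after enlarging their constants.

Consider the functions $\phi_{Q,i}$ with $Q\in\cS_J$, together with the $\psi_{Q,i}$ with $Q\in\cS_k$ and $J\le k<K$. For such a function $h$, let $k(h)$ be the level of its cube. Define vectors indexed by these functions by
\[
X_h(y)=2^{-k(h)v}h(y),\qquad x_h=\int X_h\dd P_0 .
\]
Only the at most $C\ell$ coordinates whose cube contains $y$ can be nonzero in $X(y)$. Round each of these to a multiple of $1/n$, with error at most $1/n$, and call the result $X'(y)$.

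The first half of the stream contains consecutive blocks $j=0,1,\dots,\ell^5$ of $m$ observations each. Let $\hat x^j$ be the average of $X'$ over block $j$. Let $\hat e_j(Q)$ be the sum of $|\hat x^j_h|$ over the coordinates $h=\psi_{R,i}$ with $R\subseteq Q$. The procedure never stores a whole vector $\hat x^j$. It has four steps.

\paragraph{Step 1 (coarse coefficients).} On block $0$, compute and store the coordinates of $\hat x^0$ that belong to the functions $\phi_{Q,i}$.

\paragraph{Step 2 (tree).} For $M=2^{Jd},2^{Jd+1},\dots,\bar M$ in turn, run the following \emph{stage} with threshold $\lambda=\tau/M$. Stop at the first stage that is completed.

A stage starts with an empty bit string, called the \emph{record}, and with all cubes of $\cS_J$ \emph{active}. For $k=J,\dots,K-1$, list the $A_k$ active cubes of level $k$ in depth-first order. Cut the list into at most $\ell^3$ consecutive groups of at most $\lceil A_k/\ell^3\rceil$ cubes. Treat the groups one at a time, each on the next unread block $j$. While reading this block, do two things for every cube $Q$ in the group. Compute the $w$ coordinates $\hat x^j_{\psi_{Q,i}}$, and use a fresh sketch (Result \ref{res:sketch} below) to obtain an estimate $\tilde e(Q)$ of $\hat e_j(Q)$. At the end of the block, go through the group in order.
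\begin{itemize}
\item If $\tilde e(Q)\le4\lambda$, then $Q$ is \emph{dropped}. Append the bit $0$ to the record.
\item Otherwise $Q$ is \emph{kept}. Append the bit $1$ and the integers $z_{Q,1},\dots,z_{Q,w}$, where $z_{Q,i}$ is $\hat x^j_{\psi_{Q,i}}/\lambda$ rounded toward zero. If $k+1<K$, the children of $Q$ become active.
\end{itemize}
Then erase the counters and sketches of the group. An integer $z$ is written as a sign bit followed by the gamma code of $|z|+1$ \citep{El75}. This is a prefix code of length at most $2+2\log_2(1+|z|)$. If the record would exceed $4c_0M$ bits, the stage is abandoned and its record is erased.

There are at most $\ell$ stages, $\ell$ levels per stage and $\ell^3$ groups per level, so the blocks do not run out.

\paragraph{Step 3 (histogram model).} Let $\tilde x$ be the vector with the coordinates from Step 1, with $\tilde x_{\psi_{Q,i}}=\lambda z_{Q,i}$ for the cubes kept in the completed stage, and with zeros elsewhere. If no stage is completed, let $\tilde x=0$. Put
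\begin{equation}\label{eq:g}
g=\sum_h2^{k(h)(d+v)}\,\tilde x_h\,h .
\end{equation}
For a probability vector $\pi=(\pi_S)_{S\in\cS_J}$, define a histogram $G_\pi$ as follows. Set $G_\pi(S)=\pi_S$ on $\cS_J$. For a cube $Q$ of level $k\in\{J,\dots,K-1\}$ and a child $R$ of $Q$, set
\begin{equation}\label{eq:split}
G_\pi(R)=G_\pi(Q)\,\frac{g(R)_+}{\sum_{R'\text{ child of }Q}g(R')_+},
\end{equation}
with an equal split if the denominator is zero. Within each cube of $\cS_K$, let $G_\pi$ be uniform. This step only says how the stored bits are interpreted, and it stores nothing new.

\paragraph{Step 4 (posterior).} Let $n_S$ be the number of the last $n'=\lceil n/2\rceil$ observations that fall in $S\in\cS_J$. Under the model $G_\pi$, these counts are multinomial with parameter $\pi$. A $\mathrm{Dirichlet}(\alpha)$ prior on $\pi$, conditioned on the counts, gives the posterior $\mathrm{Dirichlet}((\alpha_S+n_S)_S)$. Let $\Pi_n$ be the resulting law of $G_\pi$, with $g$ held fixed. Since $G_\pi$ is linear in $\pi$, the posterior mean is
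\[
\bar P_n=G_{\bar\pi},\qquad \bar\pi_S=\frac{\alpha_S+n_S}{|\alpha|+n'},\qquad |\alpha|=\sum_S\alpha_S .
\]
We write $B_n$ for the memory of the whole procedure. The prior is part of the specification and is not counted in $B_n$.

\subsection{Analysis}

\begin{assumption}\label{ass:prior}
The prior weights are nonnegative and $|\alpha|\le C_\alpha\sqrt n$ for a constant $C_\alpha$. In statements about $\Pi_n$ they are positive.
\end{assumption}

The first theorem says that compression does not affect the rate.

\begin{theorem}\label{thm:risk}
Let $d<2v$ and let Assumption \ref{ass:prior} hold. For all $n$ and all $P_0\in\cP_d$,
\[
\E\,W_v^v(\bar P_n,P_0)\le Cn^{-1/2},\qquad \E\int W_v^v(P,P_0)\dd\Pi_n(P)\le Cn^{-1/2}.
\]
In particular $\E\,W_v(\bar P_n,P_0)\le Cn^{-1/(2v)}$, and for all $u>0$,
\[
\E\,\Pi_n\big(W_v(P,P_0)\ge un^{-1/(2v)}\big)\le Cu^{-v}.
\]
\end{theorem}

The second bounds the memory of the same procedure.

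\begin{theorem}\label{thm:memory}
Let $d<2v$.
\begin{enumerate}
\item[(a)] For all data and all coin tosses, $B_n\le Cn^{d/(2v)}$ and the running time is $O(n\log^cn)$.
\item[(b)] For every $P_0\in\cP_d$, the bound $B_n\le C\{M_n(P_0)+\log^cn\}$ holds with probability at least $1-1/n$, and also in expectation.
\item[(c)] If $\cF$ is $\cP_d$, $\cM_t(L)$, or $\cB^s_{p,q}(L)$ with $s<r$, then $\sup_{P_0\in\cF}\E B_n\le Cn^{\kappa/(2v)}$.
\item[(d)] For every fixed $P_0\in\cP_d$, $\E B_n=o(n^{d/(2v)})$.
\end{enumerate}
\end{theorem}

The third shows that (a) and (c) cannot be improved, even with unlimited access to the sample. From here on, lower bounds for $\cB^s_{p,q}(L)$ assume $L\ge L_0$, where $L_0$ depends only on $d$ and $s$. The minimax statements of \citet{JPBP23} also require a large radius.

\begin{theorem}\label{thm:lower}
Let $d\geq1$ and $v\geq1$ be arbitrary, and let $\cF$ be one of the three classes. Let $Z$ be a finite binary string computed from $Y_1,\dots,Y_n$ in any way, possibly at random, and let the estimator $\tilde P$ be a function of $Z$. If the length of $Z$ satisfies $\sup_{P_0\in\cF}\E|Z|\le B$ with $B\ge1$, then
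\[
\sup_{P_0\in\cF}\E\,W_v(\tilde P,P_0)\ge c\big(n^{-1/(2v)}+B^{-1/\kappa}\big).
\]
\end{theorem}

Together they give the tradeoff between sample size and memory.

\begin{theorem}\label{thm:trade}
Let $d<2v$ and let $\cF$ be one of the three classes. There is a constant $B_0$ such that for all $n\ge1$ and $B\ge B_0$,
\[
c\big(n^{-1/(2v)}+B^{-1/\kappa}\big)\le\inf_{\tilde P}\sup_{P_0\in\cF}\E\,W_v(\tilde P,P_0)\le C\big(n^{-1/(2v)}+B^{-1/\kappa}\big),
\]
where the infimum is over one-pass procedures that never use more than $B$ bits.
\end{theorem}

Besides textbook inequalities, the proofs use three published tools. The first is the multiresolution bound.

\begin{result}[{\citealp[Proposition 1]{WB19}; \citealp[Lemma 6]{SP18}}]\label{res:multi}
For $\mu,\nu\in\cP_d$ and $K\ge1$,
\[
W_v^v(\mu,\nu)\le2^{-Kv}+\sum_{k=1}^K2^{-(k-1)v}\sum_{S\in\cS_k}|\mu(S)-\nu(S)|.
\]
\end{result}

The second is a sketch for the $1$-norm. We state a weak form, with the success probability amplified by taking a median of $O(\log n)$ independent copies.

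\begin{result}[\citealp{In06}; \citealp{KNW10}]\label{res:sketch}
Let a vector $a$ with at most $n^2$ coordinates start at zero and receive at most $n^2$ updates. Each update adds an integer of absolute value at most $n^2$ to one coordinate. There is a randomized one-pass algorithm that, for every fixed sequence of updates, returns a number in $[\|a\|_1/2,\,2\|a\|_1]$ with probability at least $1-n^{-5}$. It uses $O(\log^3n)$ bits, including its random seed, and polylogarithmic time per operation.
\end{result}

In Step 2 this is applied to the integer vector $nm\hat x^j$, restricted to the coordinates $\psi_{R,i}$ with $R\subseteq Q$. The answer is divided by $nm$. The third tool is Whitney's inequality, summed over a partition.

\begin{result}[see \citealp{DP88}]\label{res:whitney}
For an integer $\bar s\ge1$, $f\in L^1(\Omega)$ and $k\ge0$,
\[
\sum_{Q\in\cS_k}\inf_u\|f-u\|_{L^1(Q)}\le C(d,\bar s)\,\omega_{\bar s}(f,2^{-k})_1,
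\]
where $u$ ranges over polynomials of degree less than $\bar s$ in each variable.
\end{result}

\subsection{Discussion of main results}

\subsubsection{Minimax theory}
By Theorems \ref{thm:risk} and \ref{thm:lower}, the minimax rate is $n^{-1/(2v)}$ in all three classes. Smoothness and low dimension thus do not reduce the number of observations needed, but they do reduce the memory. An accuracy $\varepsilon$ requires order $\varepsilon^{-2v}$ observations and order $\varepsilon^{-\kappa}$ bits, and both orders are attained together. If $P_0$ is less regular than hoped, the procedure uses more memory and the risk bound still holds.

\subsubsection{Memory efficiency}
The savings cannot be obtained by recoding the counts of the ordinary histogram without loss. Let $b=2^{Kd}$ be its number of bins and let $P_0$ be uniform. The counts are distributed as independent Poisson$(n/b)$ variables conditioned to sum to $n$. Each count vector therefore has probability at most $C\sqrt n\,(Cb/n)^{b/2}$, and the entropy of the counts is of order $b\log n$. In contrast, Theorem \ref{thm:memory} gives a bounded number of bits per bin in the worst case. At every fixed $P_0$, the expected number of bits per bin tends to zero.

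When $d>2v$, the histogram of \citet{JPBP23} has $O(n)$ bins, and its counts fit in $O(n)$ bits if written in unary. Theorem \ref{thm:lower} shows that this is optimal for the rate $n^{-1/d}$ on $\cP_d$. We prove no new upper bound for $d\ge2v$.

\subsubsection{Prior constraints}
Assumption \ref{ass:prior} is the bound on total prior weight used by \citet{JPBP23}. Our prior has only $2^{Jd}=O(\log^cn)$ parameters, so the flat choice $\alpha_S=1$ is admissible for all $d<2v$. For the ordinary histogram, it satisfies that bound only when $d\le v$. Note that $\Pi_n$ is an empirical Bayes posterior, since it treats $g$ as known. We make no claim about the coverage of its credible sets.

\section{Applications to memory efficient inference}\label{sec:app}

\subsection{Batch inference}
The estimate can be used without expanding it to $2^{Kd}$ bins. The integral $g(R)$ depends only on coefficients attached to cubes that contain $R$. Hence the probability of a bin is found by following one branch of the tree and applying \eqref{eq:split}. The same recursion draws a sample from $\bar P_n$. If full support is wanted, for instance for semi-discrete transport, one can mix in the uniform distribution with weight $n^{-1/2}$. This raises $W_v^v(\cdot,P_0)$ by at most $n^{-1/2}$.

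\subsection{Streaming inference}
The streaming method of \citet{JPBP23} needs an upper bound on the length of the stream. The usual doubling device removes this need. For $i=0,1,\dots$, run the procedure with sample size $2^i$ on observations $2^i,\dots,2^{i+1}-1$. Keep only the current run and the output of the last finished one. At time $n$, the last finished run has sample size greater than $n/4$, and the current run has sample size at most $n+1$. Theorem \ref{thm:risk} and parts (a), (c) and (d) of Theorem \ref{thm:memory} therefore hold at every time $n$, with different constants.

\subsection{Use in estimating Wasserstein distance}
The triangle inequality and Theorem \ref{thm:risk} give
\[
\E\sup_{P_1\in\cP_d}\big|W_v(\bar P_n,P_1)-W_v(P_0,P_1)\big|\le Cn^{-1/(2v)}.
\]
For $P_0\in\cF$, a summary of expected size $O(n^{\kappa/(2v)})$ bits thus determines the distance from $P_0$ to all other distributions at once, to this accuracy.

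\section{Conclusion}\label{sec:conc}

For $d<2v$, order $n^{\kappa/(2v)}$ bits are necessary and sufficient for minimax estimation under $W_v$ in each of the three classes. Reading the data only once, not knowing the class and not knowing the length of the stream together cost only a constant factor.

These are statements about orders of growth. We have not optimized the powers of $\log n$ in \eqref{eq:par}, and the resulting $n_0$ is very large, so we claim no advantage at practical sample sizes. We also leave open the case $d=2v$, the smooth classes with $d>2v$, and classes of densities bounded below, where faster rates are possible.

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Bounds on the tree complexity}

\begin{lemma}\label{lem:complexity}
If $\cF$ is $\cP_d$, $\cM_t(L)$, or $\cB^s_{p,q}(L)$ with $s<r$, then $\sup_{P\in\cF}M_n(P)\le Cn^{\kappa/(2v)}$. Moreover, $M_n(P)=o(n^{d/(2v)})$ for each fixed $P\in\cP_d$.
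\end{lemma}

\begin{proof}
Let $N_\sigma(\lambda)$ be the number of cubes with $e_\sigma(Q)>\lambda$. For $a>1$ there are exactly $\lceil\log_2a\rceil$ integers $j\ge0$ with $2^j<a$, so
\begin{equation}\label{eq:HN}
H_\sigma(\lambda)=\sum_{j\ge0}N_\sigma(2^j\lambda).
\end{equation}
Since the $\psi_i$ are bounded, summing over levels gives
\begin{equation}\label{eq:emass}
e_\sigma(Q)\le C2^{-kv}|\sigma|(Q),\qquad Q\in\cS_k .
\end{equation}

Suppose that for some $t>0$, $s\ge0$ and all $k\geq0$,
\begin{equation}\label{eq:two}
\#\{Q\in\cS_k:e_P(Q)>0\}\le C2^{kt},\qquad\sum_{Q\in\cS_k}e_P(Q)\le C2^{-k(v+s)}.
\end{equation}
Put $\theta=t/(t+v+s)$. Splitting the following sum where its two terms cross, we find
\begin{equation}\label{eq:N}
N_P(\lambda)\le C\sum_{k\in\mathbb Z}\min\{2^{kt},\,2^{-k(v+s)}/\lambda\}\le C\lambda^{-\theta}
\end{equation}
for all $\lambda>0$. By \eqref{eq:HN}, $H_P(\lambda)\le C\lambda^{-\theta}$. Since $\theta/(1-\theta)=t/(v+s)$, it follows that $H_P(n^{-1/2}/M)\le M$ for all $M\ge Cn^{t/(2v+2s)}$. Thus $M_n(P)\le Cn^{t/(2v+2s)}$.

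For $P\in\cM_t(L)$, \eqref{eq:emass} gives \eqref{eq:two} with $s=0$. This includes $\cP_d$. Now let $P\in\cB^s_{p,q}(L)$ have density $f$, with $s<r$, so that $\bar s\le r$. Every $\psi_{R,i}$ is orthogonal to the polynomials $u$ of Result \ref{res:whitney}. Applying \eqref{eq:emass} to the measure with density $f-u$ gives $e_P(Q)\le C2^{-kv}\inf_u\|f-u\|_{L^1(Q)}$. Also
\[
\omega_{\bar s}(f,2^{-k})_1\le\omega_{\bar s}(f-1,2^{-k})_p\le L2^{-ks}.
\]
Result \ref{res:whitney} now gives \eqref{eq:two} with $t=d$. This proves the first claim.

For the second claim, let $\theta=d/(d+v)$. Let $\mathcal Z$ be the set of finite signed measures with $\lambda^\theta N_\sigma(\lambda)\to0$ as $\lambda\to0$. From \eqref{eq:emass}, the computation in \eqref{eq:N} and the subadditivity of $e_\sigma$ in $\sigma$,
\[
N_\sigma(\lambda)\le C\big(|\sigma|(\Omega)/\lambda\big)^\theta,\qquad N_{\sigma+\sigma'}(\lambda)\le N_\sigma(\lambda/2)+N_{\sigma'}(\lambda/2).
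\]
So $\mathcal Z$ is a linear space that is closed in total variation. It contains every measure whose density is a dyadic step function, because $N_\sigma$ is then bounded.

It also contains every probability measure $\sigma$ carried by a compact Lebesgue null set. Indeed, for any $\varepsilon>0$ and all large $k$, such a set meets at most $\varepsilon2^{kd}$ cubes of $\cS_k$. The computation in \eqref{eq:N} then gives $N_\sigma(\lambda)\le C(\sigma,\varepsilon)+C\varepsilon^{1-\theta}\lambda^{-\theta}$.

By the Lebesgue decomposition and inner regularity, these two families span a dense subspace. Hence every $P\in\cP_d$ lies in $\mathcal Z$. Dominated convergence in \eqref{eq:HN} gives
\[
\varepsilon_n:=\sup_{\lambda\le n^{-1/2}}\lambda^\theta H_P(\lambda)\to0 .
\]
Therefore $M_n(P)\le1+2\varepsilon_n^{1/(1-\theta)}n^{d/(2v)}=o(n^{d/(2v)})$.
\end{proof}

\section{Proofs of Theorems \ref{thm:risk} and \ref{thm:memory}}

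Throughout this section $n\ge n_0$.

\subsection{The blocks and the tree}

We first show that all the blocks together carry less error than we can afford. Let $\cE$ be the event that
\begin{equation}\label{eq:noise}
\sum_{j=0}^{\ell^5}\|\hat x^j-x\|_1\le\tau
\end{equation}
and that every sketch run in Step 2 is correct within a factor of two.

\begin{lemma}\label{lem:event}
If $n_0$ is large enough, then $\mathbb P(\cE)\ge1-1/n$ for every $P_0\in\cP_d$.
\end{lemma}

\begin{proof}
Fix a block, and let $\Delta$ be the $1$-norm of the difference between $x$ and the block average of the unrounded vectors $X(Y_i)$. A coordinate of $X(Y_1)$ attached to $Q\in\cS_k$ has variance at most $C2^{-2kv}P_0(Q)$. By the Cauchy--Schwarz inequality and the choice of $J$,
\[
\E\Delta\le C\sum_{k\ge J}2^{-kv}\sum_{Q\in\cS_k}\sqrt{\frac{P_0(Q)}{m}}\le\frac{C}{\sqrt m}\sum_{k\ge J}2^{-k(v-d/2)}\le\frac{C\ell^{-9}}{\sqrt m}.
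\]
We have $\|X(y)\|_1\le C2^{-Jv}\le C\ell^{-9}$ for all $y$. Changing one observation therefore changes $\Delta$ by at most $C\ell^{-9}/m$. By the bounded differences inequality, with probability at least $1-n^{-3}$,
\[
\Delta\le C\ell^{-9}\sqrt{\ell/m}\le C\ell^{-6}\tau .
\]
Rounding adds at most $C\ell/n$. So outside an event of probability $2\ell^5n^{-3}$, the left side of \eqref{eq:noise} is at most $C\tau/\ell+C\ell^6/n$. This is at most $\tau$ for large $n$.

Each stage runs at most one sketch for each cube of level below $K$, so at most $\ell2^{Kd}\le n^2$ sketches are run in all. Each has at most $Cn$ coordinates and receives at most $C\ell m$ updates of size at most $Cn$, so Result \ref{res:sketch} applies. The seed of a sketch is independent of its input and of the decision to run it. Hence the probability that some sketch fails is at most $n^{-3}$.
\end{proof}

The event \eqref{eq:noise} controls every coordinate in every block. It therefore does not matter that the cubes assigned to a block depend on earlier data. The next lemma is deterministic.

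\begin{lemma}\label{lem:tree}
On $\cE$, some stage with $M\le\max\{2^{Jd},M_n(P_0)\}$ is completed, and $\|\tilde x-x\|_1\le C\tau$.
\end{lemma}

\begin{proof}
Fix a stage, with parameters $M$ and $\lambda=\tau/M$, and write $e=e_{P_0}$. For a cube $Q$ examined in this stage on block $j$, put
\[
\hat e(Q)=\hat e_j(Q),\qquad\eta(Q)=\sum_{h=\psi_{R,i},\ R\subseteq Q}|\hat x^j_h-x_h| .
\]
Then $\hat e(Q)\le e(Q)+\eta(Q)$. Cubes examined on the same block are disjoint, so \eqref{eq:noise} gives
\begin{equation}\label{eq:eta}
\|\hat x^0-x\|_1+\sum_{Q\text{ examined}}\eta(Q)\le\tau=\lambda M .
\end{equation}

\emph{Length of the record.} Let $Q$ be kept, and put $\rho_Q=\max\{e(Q),\eta(Q)\}/\lambda$. Then
\[
2\lambda<\tilde e(Q)/2\le\hat e(Q)\le2\lambda\rho_Q ,
\]
so $\rho_Q>1$ and $|z_{Q,i}|\le2\rho_Q$. The integers of $Q$ and the flag bits of its children together take at most
\[
2^d+w\{2+2\log_2(1+2\rho_Q)\}\le2^d+w(6+2\log_2\rho_Q)\le c_0\lceil\log_2\rho_Q\rceil
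\]
bits. The only other bits in the record are the at most $2^{Jd}\le M$ flags of level $J$.

Over kept cubes with $e(Q)\ge\eta(Q)$, the sum of $\lceil\log_2\rho_Q\rceil$ is at most $H_{P_0}(\lambda)$. For the other kept cubes, $\lceil\log_2\rho_Q\rceil\le2\rho_Q=2\eta(Q)/\lambda$, and by \eqref{eq:eta} these terms sum to at most $2M$. So at every point of the stage, the number of bits to be written is at most
\[
M+c_0\{H_{P_0}(\tau/M)+2M\}.
\]
If $M\ge M_n(P_0)$, this is at most $4c_0M$, and the stage is not abandoned. Since $\max\{2^{Jd},M_n(P_0)\}\le\bar M$, the first claim follows.

\emph{Accuracy.} Now consider the completed stage. It examined at most $4c_0M$ cubes, since each contributed a flag bit. Every cube of level $J,\dots,K-1$ is either kept or contained in exactly one dropped cube. For a kept cube $Q$, the error of $\tilde x$ on its own $w$ coordinates is at most $w\lambda+\eta(Q)$. For a dropped cube $Q$, the vector $\tilde x$ vanishes on all coordinates $\psi_{R,i}$ with $R\subseteq Q$. The error on these is at most $\hat e(Q)+\eta(Q)\le8\lambda+\eta(Q)$. Adding the error of Step 1 and using \eqref{eq:eta}, we get
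\[
\|\tilde x-x\|_1\le\tau+4c_0M(w+8)\lambda\le C\tau .\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:risk}}

We next pass from coefficients to the Wasserstein distance. For a probability vector $\pi$, let $a_k(\pi)=\sum_{S\in\cS_k}|G_\pi(S)-P_0(S)|$. For $k\le J$ this does not depend on $g$.

\begin{lemma}\label{lem:transport}
For every $\pi$ and every value of $\tilde x$,
\[
W_v^v(G_\pi,P_0)\le C\Big(\tau+\|\tilde x-x\|_1+\sum_{k=1}^J2^{-kv}a_k(\pi)\Big).
\]
\end{lemma}

\begin{proof}
Let $u_h=2^{k(h)(d+v)}h$, so that $g=\sum_h\tilde x_hu_h$, and let $g_0=\sum_hx_hu_h$. The functions $2^{k(h)d/2}h$ form an orthonormal basis of $V_K$. Hence $\int fg_0=\int f\dd P_0$ for all $f\in V_K$. In particular, $g_0(S)=P_0(S)$ for all cubes of level at most $K$.

We have $\|u_h\|_{L^1}\le2^{k(h)v}$, because the $\phi_i$ and $\psi_i$ have $L^1$ norm at most one. Also $u_h(S)=0$ for $S\in\cS_k$ with $J<k\le k(h)$, because $h$ is then some $\psi_{R,i}$, which has integral zero. Therefore
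\[
\sum_{k=J+1}^K2^{-kv}\sum_{S\in\cS_k}|u_h(S)|\le\sum_{k>k(h)}2^{(k(h)-k)v}\le1 .
\]
Put $b_k=\sum_{S\in\cS_k}|g(S)-P_0(S)|$. Expanding $g-g_0$ in the $u_h$ gives
\begin{equation}\label{eq:b}
\sum_{k=J+1}^K2^{-kv}b_k\le\|\tilde x-x\|_1 .
\end{equation}

Let $J<k\le K$ and $Q\in\cS_{k-1}$, and let $R$ run over the children of $Q$. By \eqref{eq:split}, the differences $G_\pi(R)-g(R)_+$ all have the same sign. This is also true when the denominator vanishes. Since $|g(R)_+-P_0(R)|\le|g(R)-P_0(R)|$,
\[
\sum_R|G_\pi(R)-g(R)_+|=\Big|G_\pi(Q)-\sum_Rg(R)_+\Big|\le|G_\pi(Q)-P_0(Q)|+\sum_R|g(R)-P_0(R)| .
\]
Summing over $Q$ and using the triangle inequality gives $a_k(\pi)\le a_{k-1}(\pi)+2b_k$. We iterate this and sum the geometric weights to obtain
\[
\sum_{k=J+1}^K2^{-kv}a_k(\pi)\le2^{-Jv}a_J(\pi)+4\sum_{k=J+1}^K2^{-kv}b_k .
\]
The lemma follows from \eqref{eq:b}, Result \ref{res:multi} and $2^{-Kv}\le\tau$.
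\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The coarse levels are handled by conjugacy, as in \citet{JPBP23}. For $S\in\cS_k$ with $k\le J$, define $n_S$, $\pi_S$ and $\bar\pi_S$ by summing over the cubes of $\cS_J$ inside $S$. The variable $n_S/n'$ has mean $P_0(S)$ and variance at most $P_0(S)/n'$. Under the posterior, $\pi_S$ has mean $\bar\pi_S$ and variance at most $\bar\pi_S/n'$. Finally, $\sum_{S\in\cS_k}|\bar\pi_S-n_S/n'|\le2|\alpha|/n'$.

Let $\pi^*$ be either $\bar\pi$ or a draw from the posterior. By these three facts and the Cauchy--Schwarz inequality,
\[
\E\,a_k(\pi^*)\le2\sqrt{2^{kd}/n'}+2|\alpha|/n'\le C2^{kd/2}\tau .
\]
On $\cE$ we apply Lemmas \ref{lem:tree} and \ref{lem:transport}, and off $\cE$ we use $W_v\le1$. With Lemma \ref{lem:event} and $d<2v$, this gives
\[
\E\,W_v^v(G_{\pi^*},P_0)\le C\tau+C\tau\sum_{k\ge1}2^{-k(v-d/2)}+\frac1n\le C\tau .
\]
The remaining claims follow from the inequalities of Jensen and Markov.
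\end{proof}

\subsection{Theorem \ref{thm:memory}}

\begin{proof}
Steps 1 and 4 hold $O(2^{Jd})$ integers of $O(\ell)$ bits each, which is $O(\ell^c)$ bits. The position in the stream and the loop indices take $O(\ell)$ bits.

Consider a stage with parameter $M$, for arbitrary data and coin tosses. Its record has at most $4c_0M$ bits. Each active cube has level $J$ or is a child of a recorded cube, so $A_k\le CM$. A group thus has at most $CM/\ell^3+1$ cubes. Each needs an address, $w$ counters and a sketch, which take $O(\ell^3)$ bits. So a group takes $O(M+\ell^3)$ bits.

The full list of active cubes is never stored. The record consists of one segment per level, each written in depth-first order in a prefix code. A depth-first traversal of the tree therefore reads each segment once from left to right. It needs only $O(1)$ pointers per level and the current address, which take $O(\ell^2)$ bits. One such traversal counts the active cubes of the current level, and another extracts the addresses of the next group.

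Consequently, if $M$ is the parameter of the last stage that is run, then
\begin{equation}\label{eq:mem}
B_n\le C(M+\ell^c).
\end{equation}
Since $M\le\bar M$, this gives the memory bound in (a). As for time, an observation requires a binary search in the current group and $O(\ell)$ updates, each of polylogarithmic cost. Each of the at most $\ell^5+1$ blocks requires a further $O(\bar M\ell^c)$ operations for traversals, initialization and writing. The total is $O(n\ell^c)$.

On $\cE$, Lemma \ref{lem:tree} and \eqref{eq:mem} give $B_n\le C\{M_n(P_0)+\ell^c\}$. By (a) and Lemma \ref{lem:event}, the complement of $\cE$ contributes at most $C$ to $\E B_n$. This proves (b). Parts (c) and (d) follow from (b) and Lemma \ref{lem:complexity}, since $\kappa>0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:trade}}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
We combine a packing argument with a two-point argument. Both methods are standard; see \citet[Chapter 2]{Ts09}. Since $\cP_d=\cM_d(1)$, there are two classes to treat. We use the fact that if a set $A$ is at distance at least $a$ from the support of $\nu$, then $W_v^v(\mu,\nu)\ge a^v\mu(A)$.

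\emph{Separated families.} Let $k\ge1$ and $\zeta=2^{-k}$. We shall choose distinct cubes $Q_1,\dots,Q_D\in\cS_k$. In each $Q_j$, let $y_{j,0}$ and $y_{j,1}$ be the centers of two different children. These $2D$ points are at mutual distance at least $\zeta/2$. We define $P_\xi\in\cF$ for $\xi\in\{0,1\}^D$ so that
\begin{equation}\label{eq:sep}
W_v(P_\xi,P_{\xi'})\ge2c_1D^{-1/\kappa}\quad\text{if $\xi$ and $\xi'$ differ in at least $D/8$ places,}
\end{equation}
where $c_1>0$ does not depend on $k$.

For $\cM_t(L)$, start from $\Omega$. In each selected cube of level $i<k$, select $2^{\lfloor(i+1)t\rfloor-\lfloor it\rfloor}\le2^d$ children. This yields $D=2^{\lfloor kt\rfloor}$ cubes of level $k$. Let $P_\xi$ be uniform on the $D$ points $y_{j,\xi_j}$. It charges at most $2^{it}$ cubes at every level $i$, so it lies in $\cM_t(1)$. For $\xi,\xi'$ as in \eqref{eq:sep} we have $W_v^v(P_\xi,P_{\xi'})\ge(\zeta/2)^v/8$, which gives \eqref{eq:sep} with $\kappa=t$.

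For $\cB^s_{p,q}(L)$, take the $D=2^{kd-1}$ cubes on which the first coordinate is less than $1/2$. Let $\varphi$ be a smooth probability density supported in $[-1/8,1/8]^d$, and let $y_*=(3/4,\dots,3/4)$. Let $P_\xi$ have density
\[
f_\xi(y)=\Big(1-\frac{\zeta^s}{2}\Big)\varphi(y-y_*)+\zeta^s\sum_{j=1}^D\varphi\Big(\frac{y-y_{j,\xi_j}}{\zeta}\Big).
\]
The second term is bounded by $C\zeta^s$, and its derivatives of order $\bar s$ are bounded by $C\zeta^{s-\bar s}$. Its modulus of smoothness at $u$ is therefore at most $C\zeta^s\min\{1,(u/\zeta)^{\bar s}\}$. Since $0<s<\bar s$, summing two geometric series gives $\|f_\xi-1\|_{B^s_{p,q}}\le L_0(d,s)$. Each small bump has mass $\zeta^{s+d}$ and is at distance at least $\zeta/4$ from every other possible bump. For $\xi,\xi'$ as in \eqref{eq:sep},
\[
W_v^v(P_\xi,P_{\xi'})\ge(\zeta/4)^v\zeta^{s+d}D/8\ge c\zeta^{v+s}.
\]
This gives \eqref{eq:sep} with $\kappa=dv/(v+s)$.

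\emph{The memory term.} Take the least $k\geq1$ with $D\ge16B+8$. Then $D\le CB$. By the Varshamov--Gilbert lemma, there are at least $2^{D/8}\ge2^{2B+1}$ words $\xi$ that differ pairwise in at least $D/8$ places. There are fewer than $2^{2B+1}$ binary strings of length at most $2B$. By \eqref{eq:sep}, the estimate decoded from any one string is at distance less than $c_1D^{-1/\kappa}$ from at most one of the corresponding $P_\xi$. So some $P_\xi$ is at distance at least $c_1D^{-1/\kappa}$ from all estimates decoded from these strings. Under this $P_\xi$, Markov's inequality gives $\mathbb P(|Z|\le2B)\ge1/2$. The risk is thus at least $c_1D^{-1/\kappa}/2\ge cB^{-1/\kappa}$.

\emph{The sampling term.} Choose $\mu_0$ and $\mu_1$ with supports at a fixed distance $a>0$, such that all their mixtures lie in $\cF$. For $\cM_t(L)$, take two point masses in the same cube of level $\lceil1/t\rceil$. For the Besov ball, take the densities $\varphi(\cdot-y_*)$ and $\varphi(\cdot-y_*/3)$, enlarging $L_0$ if needed. Let
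\[
P_\pm=(\tfrac12\pm\beta)\mu_0+(\tfrac12\mp\beta)\mu_1,\qquad\beta=\frac1{8\sqrt n}.
\]
Any coupling of $P_+$ and $P_-$ moves mass at least $2\beta$ between the two supports, so $W_v^v(P_+,P_-)\ge2\beta a^v$. The Kullback--Leibler divergence between the $n$-fold products is at most $n\chi^2(P_+,P_-)=4n\beta^2/(1/4-\beta^2)\le4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$. Le Cam's two-point bound then gives a risk of at least $cn^{-1/(2v)}$.

The larger of the two lower bounds is at least half their sum.
\end{proof}

\subsection{Theorem \ref{thm:trade}}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}, with $Z$ the final contents of the memory.

For the upper bound, take $\alpha=0$, and take $r>s$ in the Besov case. Run the procedure with sample size $N\le n$ on the first $N$ observations, and ignore the rest. Omit all stages with $M>\max\{2^{Jd},\sup_{P\in\cF}M_N(P)\}$. By \eqref{eq:mem} and Lemma \ref{lem:complexity}, the memory is now at most $C_1N^{\kappa/(2v)}$ for all data, for some constant $C_1\geq1$. If $P_0\in\cF$, Lemma \ref{lem:tree} shows that the omission changes nothing on $\cE$. The proof of Theorem \ref{thm:risk} therefore still bounds the risk by $CN^{-1/(2v)}$. Taking $B_0=C_1$ and $N=\min\{n,\lfloor(B/C_1)^{2v/\kappa}\rfloor\}$ completes the proof.
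\end{proof}

\end{document}
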